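# A SHORT PROOF OF CONVERGENCE FOR DIFFERENTIALLY PRIVATE SGD WITH RANDOM FREEZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random freeze modifies differentially private stochastic gradient descent (DP-SGD) by setting a random subset of gradient coordinates to zero before clipping. Zhu & Blaschko (2021) bound its convergence rate on smooth non-convex objectives. Their proof imports a theorem of Chen et al. (2020) on clipping under symmetric noise, itself proved by cases, and adds a second case analysis for the random mask. We give a self-contained proof of the same bound, with the same constants, that needs neither case analysis. Since clipping is monotone, the true gradient can be shortened until clipping is inactive for small noise. One shortening factor serves all masks, so the average over masks reduces to the average of a squared norm.

## 1 INTRODUCTION

Training on sensitive data requires a limit on the influence of any single example. DP-SGD (Abadi et al., 2016) enforces this limit by applying the map

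$$\operatorname{clip}(x) := x\cdot\min(1, C/\|x\|), \qquad \operatorname{clip}(0):=0, \tag{1}$$

to each individual gradient and adding Gaussian noise to the sum. The expected squared norm of this noise is proportional to the dimension $d$. Random freeze (Zhu & Blaschko, 2021) lowers it by updating only a random fraction $1-r$ of the coordinates.

The difficulty in proving convergence is that a clipped gradient is biased. One has to show that it still correlates with the true gradient, and that the correlation survives masking, which does not commute with clipping.

### 1.1 RELATED WORKS

Chen et al. (2020, Theorem 2) establish the correlation for symmetric gradient noise without a mask. For a small gradient, they pair each noise value $\xi$ with $-\xi$ and show, by comparing angles and lengths, that the pairs affected by clipping contribute a nonnegative amount. For a large gradient, a separate monotonicity computation reduces the claim to the first case. The idea of shortening the gradient is thus theirs.

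Zhu & Blaschko (2021, Theorem 2) apply this result for each mask. The resulting bound is piecewise quadratic and linear in the norm of the masked gradient, and they average it using two moment estimates and further cases. The journal version (Zhu & Blaschko, 2023) also imports the theorem of Chen et al. We know of no other proof of the bound.

The use of odd monotone nonlinearities under symmetric noise goes back at least to Polyak & Tsypkin (1979). Jakovetić et al. (2023) and Armacki et al. (2024) develop it for classes of maps that include clipping. Monotonicity of (1) is a standard property of projections onto convex sets (Bauschke & Combettes, 2017).

Two recent analyses prove related but different statements. Mukherjee & Liu (2026) give a short correlation bound for unmasked gradients whose noise is almost surely bounded by a constant below $C$. Zhang & Xie (2026) treat masked DP-SGD with a clipping bias term that need not vanish under symmetric noise.

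### 1.2 OUR CONTRIBUTION

We prove the main theorem of Zhu & Blaschko (2021), their Theorem 2, from one elementary lemma. The simplification has two parts.

1. **We compare the clipped gradient with the clipped noise.** The clipped noise has mean zero, and by monotonicity the difference has nonnegative inner product with the gradient for every noise value. This removes the comparison of angles and the split into small and large gradients.
2. **We shorten the gradient before drawing the mask.** The lower bound is then a fixed multiple of the squared norm of the masked gradient. This removes the first-moment estimate and all cases involving the mask.

Section 2 states the result and Appendix A contains the whole proof. No result of the works above is assumed.

## 2 ANALYSIS OF RANDOM FREEZE

### 2.1 CONVERGENCE RATE

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be the objective, write $\nabla w_t:=\nabla\mathcal L(w_t)$, and fix a freeze rate $0\le r<1$. At step $t$, three objects are drawn independently given the past:

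- a uniformly random mask $m\in\{0,1\}^d$ with $rd$ zeros;
- a batch of gradient deviations $\xi_{t,1},\dots,\xi_{t,B}$, each with law $p_t$;
- privacy noise $\xi_{DP}\sim\mathcal N(0,\frac{C^2\sigma^2}{B^2}I_d)$.

With $x':=m\odot x$, the update is

$$w_{t+1}=w_t-\gamma(\hat g_t+\xi_{DP}'),\qquad \hat g_t:=\frac1B\sum_{i=1}^B\operatorname{clip}(\nabla w_t'+\xi_{t,i}'). \tag{2}$$

Each coordinate is kept with probability $1-r$, so for every fixed $x$,

$$\|x'\|\le\|x\|,\qquad \mathbb E_m\|x'\|^2=(1-r)\|x\|^2. \tag{3}$$

Let $\tilde p_t$ be any symmetric law on $\mathbb R^d$, meaning one invariant under $\xi\mapsto-\xi$. It may depend on the past. The cost of replacing $p_t$ by $\tilde p_t$ is

$$b_t:=\int\big\langle\nabla w_t',\operatorname{clip}(\nabla w_t'+\xi')\big\rangle\,(p_t-\tilde p_t)(d\xi). \tag{4}$$

Fix $z\in(0,1)$ and put

$$P_t:=P_{\xi\sim\tilde p_t}(\|\xi\|<zC),\qquad h(v):=\min(\|v\|,(1-z)C),$$

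$$\Delta_{\mathcal L}:=\mathbb E[\mathcal L(w_1)-\inf\mathcal L],\qquad \Delta_C:=\frac{GC^2}{2},\qquad \Delta_{DP}:=\frac{C^2\sigma^2dG}{2B^2}.$$

**Theorem 1** (Zhu & Blaschko, 2021, Theorem 2)**.** *Suppose that $\nabla\mathcal L$ is $G$-Lipschitz and $\Delta_{\mathcal L}<\infty$. For all $C,\gamma>0$ and $T\ge1$, the following holds with $\kappa=1-r$:*

$$\frac1T\sum_{t=1}^T\mathbb E\big[P_t\,h(\nabla w_t)\|\nabla w_t\|\big]\le\frac1\kappa\Big(\frac{\Delta_{\mathcal L}}{\gamma T}+\gamma\Delta_C+(1-r)\gamma\Delta_{DP}-\frac1T\sum_{t=1}^T\mathbb E[b_t]\Big). \tag{5}$$

The original statement is the case $z=1/4$, and general $z$ is the extension noted in their Equation 70. We display the expectation over the trajectory, which their notation suppresses and their proof takes (Equation 55). Iteration (2), with a fresh mask at each step and no momentum, is the one they analyze (Equations 41 and 60). Neither proof covers the per-epoch masks or the momentum used in their experiments.

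### 2.2 THE CONSTANT $\kappa$

The original theorem asserts (5) for some $\kappa\ge1-r$. Since the left side is nonnegative, this is equivalent to (5) with $\kappa=1-r$.

Their discussion of signal loss against noise reduction uses a particular $\kappa$, defined as a ratio in their Equation 68. Our argument recovers that value too. Put $P_t':=P_{\xi\sim\tilde p_t}(\|\xi'\|<zC)$, which depends on the mask.

**Corollary 1.1.** *If the left side of (5) is nonzero, then (5) also holds with*

$$\kappa=\frac{\sum_t\mathbb E[P_t'\,h(\nabla w_t')\|\nabla w_t'\|]}{\sum_t\mathbb E[P_t\,h(\nabla w_t)\|\nabla w_t\|]}. \tag{6}$$

*This ratio is at least $1-r$, and it equals $1$ when $r=0$.*

## 3 DISCUSSION AND CONCLUSIONS

The convergence bound for random freeze follows from four properties of clipping: it is odd, monotone, bounded by $C$, and the identity on the ball of radius $C$. Symmetry is used only to center the clipped noise, and the mask law enters only through (3). For $r=0$ and $z=1/4$, the inequality in (9) below is Theorem 2 of Chen et al. (2020), so the previously imported result is proved along the way.

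The new argument also avoids a faulty step. Equation 63 of Zhu & Blaschko (2021) splits according to the size of the masked gradient, but then uses unconditional moments. For $d=2$, $r=1/2$, $c=3C/4$ and $\nabla w_t=(2c,0)$, it would bound $\mathbb E_m[h(\nabla w_t')\|\nabla w_t'\|]=c^2$ from below by $3c^2/2$. The conclusion they draw, Equation 67, is correct and follows from (3) and (12).

## A PROOF OF THE CONVERGENCE RATE

**Lemma 1.** *Let $u\in\mathbb R^d$, let $\lambda\in[0,1]$, and let $\eta$ be a random vector with a symmetric law. Then*

$$\mathbb E\langle u,\operatorname{clip}(u+\eta)\rangle\ge\lambda\|u\|^2\,P\big(\|\eta\|+\lambda\|u\|\le C\big). \tag{7}$$

*Proof.* For any $x,y$, write $\operatorname{clip}(x)=\alpha x$ and $\operatorname{clip}(y)=\beta y$ with $\alpha,\beta\ge0$. By Cauchy–Schwarz, and because $\alpha\|x\|=\min(\|x\|,C)$ is nondecreasing in $\|x\|$,

$$\langle x-y,\alpha x-\beta y\rangle\ge(\|x\|-\|y\|)(\alpha\|x\|-\beta\|y\|)\ge0. \tag{8}$$

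Hence $\varphi(s):=\langle u,\operatorname{clip}(su+\eta)\rangle$ is nondecreasing in $s$ for every $\eta$. Clipping is odd and bounded, so $\mathbb E\varphi(0)=0$. On the event $A=\{\|\eta\|+\lambda\|u\|\le C\}$, clipping changes neither $\eta$ nor $\lambda u+\eta$. Thus $\varphi(\lambda)-\varphi(0)$ equals $\lambda\|u\|^2$ on $A$ and is nonnegative elsewhere, which gives

$$\mathbb E\varphi(1)\ge\mathbb E\varphi(\lambda)=\mathbb E[\varphi(\lambda)-\varphi(0)]\ge\lambda\|u\|^2P(A).\qquad\square$$

**Theorem 1** (restated)**.** *If $\nabla\mathcal L$ is $G$-Lipschitz and $\Delta_{\mathcal L}<\infty$, then (5) holds with $\kappa=1-r$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the past, and write $v=\nabla w_t$. Before drawing the mask, choose $\lambda\in[0,1]$ with $\lambda\|v\|=h(v)$.

Now fix a mask. Since $\hat g_t$ vanishes on the frozen coordinates, $\langle v,\hat g_t\rangle=\langle v',\hat g_t\rangle$. For $\xi\sim\tilde p_t$, the vector $\xi'$ is symmetric, and $\|\xi\|<zC$ implies $\|\xi'\|+\lambda\|v'\|\le\|\xi\|+h(v)\le C$. So (4) and Lemma 1 give

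$$\mathbb E_t[\langle v,\hat g_t\rangle\mid m]-b_t=\mathbb E_{\xi\sim\tilde p_t}\langle v',\operatorname{clip}(v'+\xi')\rangle\ge P_t\,\lambda\|v'\|^2. \tag{9}$$

Neither $P_t$ nor $\lambda$ depends on $m$. Averaging over $m$ with (3), we obtain

$$\mathbb E_t\langle v,\hat g_t\rangle-\mathbb E_m[b_t]\ge(1-r)P_t\,h(v)\|v\|. \tag{10}$$

What remains is the standard descent argument, as in the earlier proofs. Integrating the gradient along a segment gives $\mathcal L(w+s)\le\mathcal L(w)+\langle\nabla\mathcal L(w),s\rangle+\frac G2\|s\|^2$, which we apply to the step (2). The noise $\xi_{DP}$ is centered and independent of $(m,\hat g_t)$, so the terms linear in it have mean zero. Also $\|\hat g_t\|\le C$, and $\mathbb E_t\|\xi_{DP}'\|^2=(1-r)dC^2\sigma^2/B^2$ by (3). Therefore

$$\mathbb E_t\langle v,\hat g_t\rangle\le\frac{\mathcal L(w_t)-\mathbb E_t\mathcal L(w_{t+1})}{\gamma}+\gamma\Delta_C+(1-r)\gamma\Delta_{DP}. \tag{11}$$

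Combine (10) and (11), take expectations,¹ and average over $t$. The loss differences telescope to at most $\Delta_{\mathcal L}$, and division by $1-r$ gives (5). $\square$

¹ All terms are integrable. The descent inequality with $s=-\nabla\mathcal L(w)/G$ gives $\mathbb E\|\nabla w_1\|^2\le2G\Delta_{\mathcal L}$. The steps (2) are square integrable, so by smoothness every $\|\nabla w_t\|^2$ and $\mathcal L(w_t)$ is integrable. Finally, $|b_t|\le2C\|\nabla w_t\|$.

*Proof of Corollary 1.1.* In (9), apply Lemma 1 instead with a factor $\lambda_m\in[0,1]$ satisfying $\lambda_m\|v'\|=h(v')$. The lower bound becomes $P_t'\,h(v')\|v'\|$, and combining it with (11) as before gives (5) with the constant (6).

For the original $\lambda$, the number $\lambda\|v'\|$ is at most both $\|v'\|$ and $(1-z)C$, hence at most $h(v')$. Since $P_t'\ge P_t$,

$$P_t'\,h(v')\|v'\|\ge P_t\,\lambda\|v'\|^2. \tag{12}$$

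Taking expectations with (3) and summing over $t$ shows that $\kappa\ge1-r$. For $r=0$, the numerator and denominator of (6) coincide. $\square$

## B MEAN SQUARE ERROR OF THE PERTURBED GRADIENT

The other theorem of Zhu & Blaschko (2021), their Theorem 1, is a motivating bound that is independent of the convergence result. It too has a short proof, which avoids their approximation by Gamma distributions.

**Theorem 2.** *Let $g_1,\dots,g_n$ each have mean $\nabla w$ and covariance $\Sigma$. Given these vectors, let $\zeta\sim\mathcal N(0,\sigma^2\max_i\|g_i\|^2I_d)$. Then*

$$\mathbb E\|g_1+\zeta-\nabla w\|^2\ge\operatorname{Tr}[\Sigma](1+d\sigma^2).$$

*Proof.* Since $\zeta$ is conditionally centered, the left side equals $\operatorname{Tr}[\Sigma]+d\sigma^2\,\mathbb E\max_i\|g_i\|^2$. Moreover, $\mathbb E\max_i\|g_i\|^2\ge\mathbb E\|g_1\|^2=\|\nabla w\|^2+\operatorname{Tr}[\Sigma]\ge\operatorname{Tr}[\Sigma]$. $\square$
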